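\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\TC}{\mathrm{TC}}
\newcommand{\Rn}{R_{\mathrm{net}}}
\newcommand{\Rc}{R_{\mathrm{channel}}}

\begin{document}

\title{The Exact Tradeoff Between Secure Network and Channel Rates with Coded Keys}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhou and El Gamal studied pairwise communication among $n$ nodes that each store a limited number of secret bits, against a passive eavesdropper who hears every transmission and hacks up to $t$ unknown nodes. For uncoded keys, they found the network and channel capacities, and the tradeoff between the two rates when $t=0$. We determine the exact tradeoff for every $t\le n-2$ and for arbitrarily correlated keys. More generally, let any group of $s$ nodes exchange jointly secret pairwise messages through an interactive protocol among its members. We prove that for every key distribution there is a single mixture of Blom's polynomial schemes, with the same storage, that guarantees at least the same sum rate for all $s$ and $t$ simultaneously. The mixture uses only end-to-end one-time pads and is perfectly secret. Hence nonlinear keys, interaction, relaying within the group and sublinear leakage do not enlarge the region of these sum rates.
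\end{abstract}

\section{Introduction}

A one-time pad consumes one secret bit per message bit~\cite{Shannon}. When secret bits must be loaded into a network before the traffic is known, the designer has to choose how to correlate them. Independent pairwise keys maximize the total traffic, while widely shared keys let a single busy pair send more. Zhou and El Gamal~\cite{ZE} quantified this choice for $n$ nodes, of which up to $t$ are hacked.\footnote{A journal version is~\cite{ZEj}. Our comparisons and theorem numbers refer to the arXiv text~\cite{ZE}.} Their schemes are \emph{uncoded}: each node stores a subset of a pool of independent bits. Measured in message bits per bit stored at a node, their main theorem gives the network and channel capacities as
\begin{equation}\label{eq:old}
\frac n2\qquad\text{and}\qquad \binom{n-t-2}{a-2}\Big/\binom{n-1}{a-1},\quad a=\Big\lceil\frac n{t+1}\Big\rceil .
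\end{equation}
They also found the tradeoff between the two rates for $t=0$, and left its extension to networks with hacked nodes open.

Coded keys have a long history in cryptography. Blom's scheme~\cite{Blom} gives every pair a key that is hidden from any $t$ other nodes, using storage $t+1$ times the key length. Blundo et al.~\cite{Blundo} extended it to conferences and proved matching storage bounds for non-interactive schemes. Beimel and Chor~\cite{BC} gave constructions and lower bounds for schemes with communication. Their construction, generalized in~\cite{BMS}, uses several of Blom's keys at once. Sun~\cite{Sun} studied storage against bandwidth when one message is sent to an unknown group. These works fix the size of the group and of the coalition. Here one key distribution must serve several kinds of traffic, which compete for the same storage.

Coding already matters for $n=4$ and $t=1$. Let $v_0,v_1,v_2$ be independent uniform elements of $\mathbb F_4=\{\alpha_1,\dots,\alpha_4\}$, and give node $i$ the two symbols $v_0+v_1\alpha_i$ and $v_1+v_2\alpha_i$. This is an instance of Blom's scheme. Nodes $i$ and $j$ can both compute $v_0+v_1(\alpha_i+\alpha_j)+v_2\alpha_i\alpha_j$, which is independent of what any third node stores. The channel rate is $1/2$, whereas (\ref{eq:old}) gives $1/3$. The network rate, however, is only $1$, against $2$ for independent pairwise keys. We will show that every scheme for this network obeys $\Rn+6\Rc\le4$, so splitting the storage between these two schemes is optimal.

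We answer three questions for arbitrary key distributions. (i) How much can a group of $s$ nodes, unknown in advance, communicate in total? The cases $s=2$ and $s=n$ give the channel and network rates. (ii) What is the tradeoff between these two rates when nodes are hacked? (iii) Which sum rates can one key distribution guarantee for all $s$ and $t$ together? The answer to the third question contains the other two. The polynomial keys and the single-channel value $1/(t+1)$ are classical. Our main contribution is the converse, which shows that mixtures of polynomial keys are optimal for all these objectives at once.

Section~\ref{sec:def} defines the model and Section~\ref{sec:main} states the results. Section~\ref{sec:schemes} constructs the optimal schemes. Section~\ref{sec:disc} compares them with uncoded keys and lists open questions. The theorems are proved in Section~\ref{sec:proofs}.

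\section{Definitions}\label{sec:def}

Let $\mathcal N=\{1,\dots,n\}$ be the set of nodes. Throughout, $2\le s\le n$ and $0\le t\le n-2$. A \emph{key distribution} $\psi$ specifies, for each $l$, finite random variables $\bu_1,\dots,\bu_n$ with $H(\bu_i)\le l$ bits. Node $i$ stores $\bu_i$, and we write $\bu_A=(\bu_i)_{i\in A}$. We assume no symmetry, linearity or memorylessness.

After the keys are distributed, a group $S\subseteq\mathcal N$ of $s$ nodes becomes active. Each channel $\{i,j\}\subseteq S$ carries a uniform message $\bx_{ij}$ of $m_{ij}$ bits from one of its terminals to the other. We write $\bx_A$ for the messages with both terminals in $A$. Each node also has finite private randomness. The messages, the private random variables and $\bu_{\mathcal N}$ are mutually independent.

A \emph{protocol for $S$} is a finite sequence of public broadcasts by members of $S$, in a prescribed order. Each broadcast is a function of the earlier broadcasts and of the speaker's key, private randomness and outgoing messages. Each receiver decodes from the transcript $\by$ and its own data. Rates $\{r_{ij}\}$ are \emph{$t$-achievable for $S$} if there are protocols for which, as $l\to\infty$, we have $m_{ij}/l\to r_{ij}$, the error probability tends to zero, and
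\begin{equation}\label{eq:secrecy}
I(\bx_{S\setminus T};\by,\bu_T)=o(l)\qquad\text{for every }T\subseteq\mathcal N\text{ with }|T|\le t .
\end{equation}
The protocol may depend on $S$ and $t$, but not on the hacked set $T$. Hacked nodes may belong to $S$, and they follow the protocol. Secrecy is \emph{perfect} if the left side of (\ref{eq:secrecy}) is zero.

Condition (\ref{eq:secrecy}) protects the unhacked messages jointly. In~\cite{ZE}, secrecy is written channel by channel for arbitrary messages, and the proofs enforce it by making the unhacked pads jointly uniform given $\bu_T$. With independent uniform messages the joint condition is the appropriate one, since otherwise a single pad could be reused on every channel when $t=0$.

The \emph{maximum group rate} of $\psi$ and the \emph{group capacity} are
$$R_{s,t}(\psi)=\min_{|S|=s}\ \sup\sum_{\{i,j\}\subseteq S}r_{ij},\qquad C_{s,t}=\sup_\psi R_{s,t}(\psi),$$
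where the first supremum is over the rates that are $t$-achievable for $S$. For a fixed $t$, put
$$\Rn(\psi)=R_{n,t}(\psi),\qquad \Rc(\psi)=R_{2,t}(\psi).$$
End-to-end encryption as in~\cite{ZE} is a protocol for $\mathcal N$, and deleting all its channels but one leaves a protocol for two nodes. Our upper bounds therefore apply to the two rates defined there. Our constructions are themselves symmetric and end-to-end, so the results also hold under those restrictions.

\section{Summary of Main Results}\label{sec:main}

The first result extends the capacity theorem of~\cite{ZE} to arbitrary keys and to groups of every size.

\begin{Theorem}\label{thm:cap}
For $2\le s\le n$ and $0\le t\le n-2$,
$$C_{s,t}=\frac{\binom s2}{\min(s+t,n)-1}.$$
In particular, the network capacity is $n/2$ and the channel capacity is $1/(t+1)$.
\end{Theorem}

This channel capacity exceeds the uncoded value in (\ref{eq:old}) whenever $1\le t\le n-3$. For fixed $t\ge1$, the ratio tends to $(1+1/t)^t\in[2,e)$ as $n\to\infty$. The next theorem determines which network and channel rates can be attained together.

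\begin{Theorem}\label{thm:trade}
Let $0\le t\le n-2$, $m=n-t$ and $R,R'\ge0$. There is a key distribution with $\Rn(\psi)\ge R$ and $\Rc(\psi)\ge R'$ if and only if $R\le n/2$, $R'\le 1/(t+1)$ and
\begin{equation}\label{eq:trade}
\frac{2}{m+1}\,\frac{\binom m2}{\binom n2}\,R+\Big(t+\frac{m-1}{m+1}\Big)R'\le1 .
\end{equation}
\end{Theorem}

For $t=0$, (\ref{eq:trade}) is the inequality of~\cite[Theorem~2]{ZE}, which thus remains valid for coded keys and interactive protocols. For $t\ge1$, it answers the first open question of~\cite[Section~V-C]{ZE}. For example, when $n=100$ and $t=1$, the hybrid scheme proposed there has network rate $26.53$ and channel rate $0.0978$. At the same network rate, the optimal channel rate is about $0.242$.

Both theorems follow from a description of the whole array $(R_{s,t})$. With $N=\min(s+t,n)$, define for $1\le k\le n-1$
\begin{equation}\label{eq:P}
\theta_{s,t}(k)=\begin{cases}\dbinom{\min(k+1,N)-t}{2}\Big/\dbinom{N-t}{2},&k>t,\\[2mm]0,&k\le t,\end{cases}
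\qquad P_{s,t}(k)=\binom s2\frac{\theta_{s,t}(k)}{k}.
\end{equation}
The number $P_{s,t}(k)$ is the group rate of Blom's scheme with $k$ symbols per node.

\begin{Theorem}\label{thm:all}
For every key distribution $\psi$ there is a probability vector $\lambda=(\lambda_1,\dots,\lambda_{n-1})$ such that
\begin{equation}\label{eq:all}
R_{s,t}(\psi)\le\sum_{k=1}^{n-1}\lambda_kP_{s,t}(k)\qquad\text{for all }2\le s\le n,\ 0\le t\le n-2 .
\end{equation}
Conversely, for every probability vector $\lambda$ there is a symmetric key distribution $\psi_\lambda$ with equality in (\ref{eq:all}) for all $s$ and $t$. It attains these rates by end-to-end one-time pads, with equal rates on the channels of the group, zero error and perfect secrecy.
\end{Theorem}

The vector $\lambda$ depends on neither $s$ nor $t$. Thus the group size and the security level can both be chosen after the keys are distributed. Deciding whether any list of targets for the $(n-1)^2$ group rates is feasible is a linear program in $n-1$ variables.

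\section{Network Schemes}\label{sec:schemes}

We combine Blom's keys with a linear privacy amplification step that works for all hacked sets at once. Fix $M=n!$, a power of two $q>2^nM\binom n2$, and distinct public labels $\alpha_1,\dots,\alpha_n\in\mathbb F_q$. These constants do not depend on $l$, and we do not try to minimize them.

\subsection{Key Pre-Distribution}

In the \emph{polynomial scheme of order $k$}~\cite{Blom,Blundo}, a symmetric polynomial $f(X,Y)$ over $\mathbb F_q$, of degree less than $k$ in each variable, is drawn uniformly. The share of node $i$ consists of the $k$ coefficients of $f(\alpha_i,Y)$. Nodes $i$ and $j$ can both compute $f(\alpha_i,\alpha_j)$. The following property is known~\cite{BC,BMS}, and we include its short proof.

\begin{Lemma}\label{lem:blom}
Let $A,T\subseteq\mathcal N$ be disjoint, with $|A|+|T|\le k+1$. On the space of polynomials whose shares at $T$ vanish, the linear map $f\mapsto(f(\alpha_i,\alpha_j))_{\{i,j\}\subseteq A}$ is onto.
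\end{Lemma}

\begin{IEEEproof}
For a pair $\{i,j\}\subseteq A$, let $p(X)=\prod_{v\in(A\cup T)\setminus\{i,j\}}(X-\alpha_v)$, which has degree less than $k$. The polynomial $p(X)p(Y)$ has zero shares at $T$. Among the pairs in $A$, it is nonzero exactly at $\{i,j\}$.
\end{IEEEproof}

\subsection{Maximum Rates}

A \emph{block of order $k$} consists of $M$ independent polynomials of order $k$. It takes $kM$ symbols at each node and gives each pair a common vector $\kappa_{ij}\in\mathbb F_q^M$.

\begin{Lemma}\label{lem:pads}
Let $k>t$, $|S|=s$ and $d=M\theta_{s,t}(k)$, which is an integer. There are $d\times M$ matrices $Q_{ij}$, one for each pair in $S$, such that for every $T$ with $|T|\le t$, the pads $Q_{ij}\kappa_{ij}$, $\{i,j\}\subseteq S\setminus T$, are jointly uniform and independent of the shares of $T$.
\end{Lemma}

\begin{IEEEproof}
Let $V_T$ be the space of blocks whose shares at $T$ vanish. Given the shares of $T$, the block is uniform on a coset of $V_T$. It therefore suffices to make the linear map from $V_T$ to the unhacked pads onto.

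First fix $T$. Put $t'=|T|$, $a=|S\setminus T|$ and $b=\min(a,k+1-t')$. We may assume $a\ge2$, and then $b\ge2$. We claim that
\begin{equation}\label{eq:ratio}
\binom b2\Big/\binom a2\ge\theta_{s,t}(k).
\end{equation}
This is clear if $b=a$. Otherwise $k+1-t'<a\le N-t'$, where $N=\min(s+t,n)$. The left side is then at least $\binom{k+1-t'}2/\binom{N-t'}2$. Since $k+1<N$, this ratio is nonincreasing in $t'\le t$, and at $t'=t$ it equals $\theta_{s,t}(k)$.

Divide the $M$ polynomials equally among the $b$-subsets of $S\setminus T$. By (\ref{eq:ratio}), each pair in $S\setminus T$ lies in the subsets assigned to at least $d$ polynomials. Let $Q_{ij}$ select $d$ of these coordinates. Lemma~\ref{lem:blom}, applied to each polynomial separately, shows that the map is onto for this choice.

Hence for each $T$ some minor of full row size is a nonzero polynomial in the entries of the $Q_{ij}$, of degree at most $M\binom n2$. The product of these minors over all $T$ is nonzero and has degree less than $q$. It is therefore nonzero at some point over $\mathbb F_q$, and this point gives the required matrices.
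\end{IEEEproof}

Each sender adds its pad to a message of $d$ symbols. The unhacked ciphertexts are then uniform given $\bu_T$ and all the messages. The other ciphertexts are functions of $\bu_T$ and of messages with a hacked terminal. So secrecy is perfect, every channel in $S$ has rate $d/(kM)$, and the sum rate is $P_{s,t}(k)$.

\subsection{Hybrid Schemes}

The distribution $\psi_\lambda$ fills a fraction $\lambda_k$ of the storage with independent blocks of order $k$. Rounding wastes $O(1)$ bits. Given $S$ and $t$, the nodes apply Lemma~\ref{lem:pads} to each block of order $k>t$ and ignore the other blocks. This yields
\begin{equation}\label{eq:ach}
R_{s,t}(\psi_\lambda)\ge\sum_k\lambda_kP_{s,t}(k)\qquad\text{for all }s,t.
\end{equation}
To make the joint distribution invariant under permutations of the nodes, assign the labels in uniformly random order and let each node store its own. This costs $O(1)$ bits. The labels may be made public, because the analysis holds for every assignment.

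\section{Discussions}\label{sec:disc}

\subsection{Uncoded Keys}

The converse for (\ref{eq:old}) in~\cite{ZE} expands two entropy expressions into multivariate mutual informations and compares the coefficients. This requires those quantities to be nonnegative. For uncoded keys they are, since they count bits. In our four-node example, sets of one, two, three and four nodes have entropies of $2,3,3,3$ symbols. The four-way mutual information is $4\cdot2-6\cdot3+4\cdot3-3=-1$, which explains why (\ref{eq:old}) does not extend to all symmetric distributions.

Coding helps along the whole tradeoff. Consider a symmetric uncoded scheme in which a fraction $\mu_a$ of the storage holds bits known to exactly $a$ nodes. The vector $c$ constructed in the proof of Lemma~\ref{lem:info} below is then
$$c_k=\sum_{a\ge2}\mu_a\binom{n-k-1}{a-2}\Big/\binom{n-1}{a-1},$$
which is nonincreasing. That lemma and Chebyshev's sum inequality give $\Rc\le c_{t+1}$ and
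$$\frac{\binom m2}{\binom n2}\Rn\le\sum_{k>t}(k-t)c_k\le c_{t+1}+\frac{m+1}2\sum_{k\ge t+2}c_k .$$
For $t\ge1$, the left side of (\ref{eq:trade}) is therefore at most
$$(t+1)c_{t+1}+\sum_{k\ge t+2}c_k\le1-(c_1-c_2).$$
If $\mu_a>0$ for some $a\ge3$, then $c_1>c_2$. Otherwise $\Rc\le1/(n-1)$. Thus for $1\le t\le n-3$, symmetric uncoded schemes have $\Rc<1/(t+1)$, and they attain equality in (\ref{eq:trade}) only at the pairwise-key point $(n/2,1/(n-1))$.

\subsection{Further Questions}

Two features of the model mark the limits of our results.
\begin{enumerate}
\item Nodes outside the group are silent. If they may speak, a single channel can reach rate $1$: distribute uniform strings that sum to zero, and let the other $n-2$ nodes publish theirs. Theorem~\ref{thm:all} covers this protocol only as one for $S=\mathcal N$. We do not know the tradeoff between the network rate and this assisted channel rate.
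\item Theorem~\ref{thm:all} concerns the sum rates of groups, and it does not describe all achievable vectors $\{r_{ij}\}$. For $n=4$ and $t=0$, giving each triple of nodes $l/3$ common bits~\cite{ZE} supports $r_{12}=r_{34}=2/3$. Pads formed from the vectors $\kappa_{12}$ and $\kappa_{34}$ of a hybrid scheme give only $r_{12}+r_{34}\le1$. The best distribution for sparse traffic, such as an unknown matching, remains to be found.
\end{enumerate}

\section{Proofs of Main Results}\label{sec:proofs}

We first derive Theorems~\ref{thm:cap} and~\ref{thm:trade} from Theorem~\ref{thm:all}. We then reduce Theorem~\ref{thm:all} to two lemmas, which are proved last.

\subsection{Proof of Theorem \ref{thm:cap}}

By Theorem~\ref{thm:all}, $C_{s,t}=\max_kP_{s,t}(k)$. Let $N=\min(s+t,n)$. For $t<k\le N-1$, $P_{s,t}(k)$ is proportional to $(k+1-t)(1-t/k)$, which increases with $k$. For $k\ge N-1$, it equals $\binom s2/k$. The maximum is thus attained at $k=N-1$. \hfill$\blacksquare$

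\subsection{Proof of Theorem \ref{thm:trade}}

The two individual bounds follow from Theorem~\ref{thm:cap}. By Theorem~\ref{thm:all}, it suffices to check (\ref{eq:trade}) at the points $(P_{n,t}(k),P_{2,t}(k))$. These are zero for $k\le t$. For $k=t+j$ with $1\le j\le m-1$,
$$P_{n,t}(k)=\frac{\binom n2\binom{j+1}2}{k\binom m2},\qquad P_{2,t}(k)=\frac1k,$$
and the left side of (\ref{eq:trade}) equals
$$\frac1k\Big(t+\frac{j(j+1)+m-1}{m+1}\Big)=1-\frac{(j-1)(m-1-j)}{k(m+1)}\le1 .$$
Equality holds at $k=t+1$, where the channel rate is $1/(t+1)$, and at $k=n-1$, where the network rate is $n/2$. Every pair satisfying the three inequalities is dominated by a point of the segment between these two points. Hybrid schemes attain that segment. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:all}}

For $c=(c_1,\dots,c_{n-1})$ and $0\le t\le L\le N-2\le n-2$, define the linear forms
\begin{equation}\label{eq:forms}
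\begin{gathered}
G_{L,N}=\sum_{k=L+1}^{N-1}(N-k)c_k,\qquad D_{L,N}=\sum_{k=L+1}^{N-1}(k-L)c_k,\\
F_{t,L,N}=D_{t,N}+\frac{N-t}{N-L}\,(G_{L,N}-D_{L,N}).
\end{gathered}
\end{equation}
The extreme choices of $L$ give $F_{t,t,N}=G_{t,N}$ and $F_{t,N-2,N}=D_{t,N}$. Comparing coefficients shows that, for $w=N-L\ge3$,
\begin{equation}\label{eq:DG}
\frac{D_{L,N}}{w}-\frac{D_{L+1,N}}{w-1}=\frac{G_{L,N}}{w(w-1)} .
\end{equation}

Fix $\psi$ and put $\rho_{s,t}=R_{s,t}(\psi)/\binom s2$. By definition, $\rho_{s,t}$ is nonincreasing in $t$. Let $\mathcal K$ be the set of vectors $c\ge0$ with $\sum_kc_k\le1$ that satisfy
\begin{equation}\label{eq:K}
\binom{N-t}2\rho_{s,t}\le F_{t,L,N}\qquad\text{for all $s$, $t$ and $t\le L\le N-2$, where }N=\min(s+t,n).
\end{equation}
We call (\ref{eq:K}) \emph{constraint $(s,t,L)$}.

\begin{Lemma}\label{lem:info}
The set $\mathcal K$ is nonempty.
\end{Lemma}

The vector that proves this lemma records the average mutual information between two keys given $k-1$ others. For general keys it need not be monotone in $k$. The second lemma replaces it by a monotone vector while keeping all the constraints. Note that $\mathcal K$ is compact, so it has a lexicographically largest element.

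\begin{Lemma}\label{lem:mono}
The lexicographically largest element of $\mathcal K$ satisfies $c_1\ge c_2\ge\dots\ge c_{n-1}$.
\end{Lemma}

Take this element, set $c_n=0$, and let $\lambda_k=k(c_k-c_{k+1})\ge0$. Then $\sum_k\lambda_k=\sum_kc_k\le1$ and $c_j=\sum_{k\ge j}\lambda_k/k$. Constraint $(s,t,N-2)$ becomes
$$\binom{N-t}2\rho_{s,t}\le\sum_{j=t+1}^{N-1}(j-t)c_j=\sum_{k>t}\frac{\lambda_k}k\binom{\min(k+1,N)-t}2 .$$
This is (\ref{eq:all}), and it remains true when $\lambda_1$ is increased to make $\lambda$ a probability vector.

For the second statement, let $\lambda$ be any probability vector, and let $\lambda'$ be a vector that the first statement provides for $\psi_\lambda$. Taking $s=2$ in (\ref{eq:ach}) and (\ref{eq:all}) gives $\sum_{k>t}\lambda_k/k\le\sum_{k>t}\lambda'_k/k$ for $0\le t\le n-2$. Both sides sum to $1$ over $t$. So all these inequalities are equalities, and $\lambda'=\lambda$. Hence (\ref{eq:ach}) holds with equality. \hfill$\blacksquare$

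\subsection{Proof of Lemma \ref{lem:info}}

\emph{Averaged entropies.} We average over subsets of equal size, as in Han~\cite{Han}. Let $\pi$ be a uniformly random ordering of $\mathcal N$, and let $B_j=\{\pi(1),\dots,\pi(j)\}$. Entropies are computed for fixed $\pi$, and $\mathbb E$ denotes the average over $\pi$. Restrict $l$ to a subsequence along which $\mathbb E\,H(\bu_{B_j})/l$ converges to a limit $h_j$ for every $0\le j\le n$. Put
$$c_k=2h_k-h_{k-1}-h_{k+1}=\lim\frac1l\,\mathbb E\,I(\bu_{\pi(k)};\bu_{\pi(k+1)}\mid\bu_{B_{k-1}}).$$
Then $c\ge0$ and $\sum_kc_k=h_1-(h_n-h_{n-1})\le1$. We show that $c$ satisfies (\ref{eq:K}).

The conditional total correlation of the keys in $A$ is
$$\TC(A\mid W)=\sum_{i\in A}H(\bu_i\mid W)-H(\bu_A\mid W)\ge0 .$$
For $A_L=B_N\setminus B_L$, we have
\begin{equation}\label{eq:TCavg}
\frac1l\,\mathbb E\,\TC(A_L\mid\bu_{B_L})\to(N-L)(h_{L+1}-h_L)-(h_N-h_L)=G_{L,N}.
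\end{equation}

\emph{Properties of a protocol.} Fix a group $S$ and protocols that achieve some rates for it. Let $\bz_i$ consist of the private randomness and outgoing messages of node $i$, and let $\by^r$ be the first $r$ broadcasts. The joint law factors as
$$p(u,z,y^r)=p(u)\prod_ip(z_i)\,\phi_i(u_i,z_i,y^r),$$
where $\phi_i$ indicates that the broadcasts of node $i$ in $y^r$ agree with its data. Consequently,
\begin{equation}\label{eq:markov}
\text{given $(\bu_i,\by^r)$, the variable $\bz_i$ is independent of }\big(\bu_{\mathcal N},(\bz_j)_{j\ne i}\big).
\end{equation}

Suppose that $i$ sends $\bx_{ij}$ to $j$. Fano's inequality gives $H(\bx_{ij}\mid\bu_j,\bz_j,\by)=o(l)$. By (\ref{eq:markov}) at node $j$, this entropy equals $H(\bx_{ij}\mid\bu_j,\by)$. By (\ref{eq:markov}) at node $i$, we have $H(\bx_{ij}\mid\bu_i,\by)=H(\bx_{ij}\mid\bu_i,\bu_j,\bz_j,\by)$. Therefore
\begin{equation}\label{eq:both}
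H(\bx_{ij}\mid\bu_i,\by)=o(l),\qquad H(\bx_{ij}\mid\bu_j,\by)=o(l).
\end{equation}

Let $A$ and $B$ be disjoint, with $A\subseteq S\subseteq A\cup B$. We need the fact that public discussion cannot increase total correlation~\cite{CMS}, in the form
\begin{equation}\label{eq:monotone}
\TC(A\mid\bu_B,\by)\le\TC(A\mid\bu_B).
\end{equation}
To verify it, let $v$ be the speaker of the $r$th broadcast $\by_r$. By (\ref{eq:markov}), $I(\bu_A;\by_r\mid\bu_B,\by^{r-1})$ is zero if $v\in B$, and equals $I(\bu_v;\by_r\mid\bu_B,\by^{r-1})$ if $v\in A$. Summing over $r$ gives $I(\bu_A;\by\mid\bu_B)\le\sum_{i\in A}I(\bu_i;\by\mid\bu_B)$, which is (\ref{eq:monotone}).

\emph{Two inequalities.} Let $\gamma_S(B)=H(\bx_S\mid\bu_B,\by)$. We will use this quantity also for sets $B$ of more than $t$ nodes. We have
$$\sum_{i\in A}I(\bx_S;\bu_i\mid\bu_B,\by)-I(\bx_S;\bu_A\mid\bu_B,\by)=\TC(A\mid\bu_B,\by)-\TC(A\mid\bu_B,\by,\bx_S).$$
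The subtracted mutual information is at most $\gamma_S(B)$, and the last total correlation is nonnegative. So (\ref{eq:monotone}) yields
\begin{equation}\label{eq:step}
\sum_{i\in A}\big[\gamma_S(B)-\gamma_S(B\cup\{i\})\big]-\gamma_S(B)\le\TC(A\mid\bu_B).
\end{equation}
Let $\bx_{i*}$ be the messages sent or received by $i$. Every message occurs in two of these collections, so Shearer's inequality~\cite{CGFS} gives
$$2\gamma_S(B)\le\sum_{i\in S}H(\bx_{i*}\mid\bu_B,\by).$$
By (\ref{eq:both}), a term with $i\in B$ is $o(l)$, and a term with $i\in A$ is at most $I(\bx_S;\bu_i\mid\bu_B,\by)+o(l)$. Hence the sum over $A$ in (\ref{eq:step}) is at least $2\gamma_S(B)-o(l)$, and
\begin{equation}\label{eq:stop}
\gamma_S(B)\le\TC(A\mid\bu_B)+o(l).
\end{equation}

\emph{Averaging over groups.} Fix $s$, $t$, $N=\min(s+t,n)$ and $\rho<\rho_{s,t}$. For each group of size $s$, fix protocols for $t$-achievable rates with sum at least $\binom s2\rho$. Take
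$$S=\{\pi(N-s+1),\dots,\pi(N)\},\qquad g_L=\frac1l\,\mathbb E\,\gamma_S(B_L).$$
Since $N-s\le t$, we have $A_L\subseteq S\subseteq A_L\cup B_L$ for $t\le L\le N$. Given $S$, the set $S\setminus B_t=A_t$ is a uniform subset of $S$ of size $N-t$. The secrecy condition (\ref{eq:secrecy}) with $T=B_t$ therefore gives
\begin{equation}\label{eq:start}
g_t\ge\binom{N-t}2\rho-o(1).
\end{equation}

Let $t\le L\le N-3$ and $w=N-L$. Permuting the positions $L+1,\dots,N$ of $\pi$ changes neither $S$ nor $B_L$. Averaging (\ref{eq:step}) and using (\ref{eq:TCavg}) thus gives
$$(w-1)g_L-wg_{L+1}\le G_{L,N}+o(1).$$
Divide by $w(w-1)$ and subtract (\ref{eq:DG}) to obtain
$$\frac{g_L-D_{L,N}}{N-L}\le\frac{g_{L+1}-D_{L+1,N}}{N-L-1}+o(1).$$
Now iterate from $t$ up to any $L\le N-2$, and then apply the average of (\ref{eq:stop}):
$$\frac{g_t-D_{t,N}}{N-t}\le\frac{g_L-D_{L,N}}{N-L}+o(1)\le\frac{G_{L,N}-D_{L,N}}{N-L}+o(1).$$
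That is, $g_t\le F_{t,L,N}+o(1)$. Combining this with (\ref{eq:start}), and letting $l\to\infty$ and then $\rho\uparrow\rho_{s,t}$, proves (\ref{eq:K}). The vector $c$ does not depend on $(s,t,L)$, so $c\in\mathcal K$. \hfill$\blacksquare$

\subsection{Proof of Lemma \ref{lem:mono}}

Let $c\in\mathcal K$ have $c_j<c_{j+1}$ for some $1\le j\le n-2$. We construct a lexicographically larger element of $\mathcal K$. We first show that all constraints with $L=j$ are strict, and then give a perturbation that can harm only those constraints.

\emph{The constraints with $L=j$ are strict.} Fix $s$ and $t$ with $t\le j\le N-2$, where $N=\min(s+t,n)$. For $0\le L\le N-2$, put $\tau_L=G_{L,N}/\binom{N-L}2$. Then $\tau_{N-2}=c_{N-1}$, and for $w=N-L\ge3$,
\begin{align}
\tau_L&=\frac2w\,c_{L+1}+\Big(1-\frac2w\Big)\tau_{L+1},\label{eq:tau}\\
F_{t,L+1,N}-F_{t,L,N}&=\frac{(N-t)(w-2)}2\,(\tau_{L+1}-\tau_L)\qquad(L\ge t).\label{eq:diff}
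\end{align}
The first identity restates $G_{L,N}=(w-1)c_{L+1}+G_{L+1,N}$. For the second, (\ref{eq:DG}) shows that the left side equals
$$(N-t)\Big(\frac{G_{L+1,N}}{w-1}-\frac{G_{L,N}}w+\frac{G_{L,N}}{w(w-1)}\Big),$$
which simplifies to the right side. There are three cases.

\emph{Case 1: $\tau_j\le c_j$.} Then $\tau_j<c_{j+1}$, so $j\ne N-2$, and (\ref{eq:tau}) gives $\tau_{j+1}<\tau_j$. By (\ref{eq:diff}), $F_{t,j+1,N}<F_{t,j,N}$. Since constraint $(s,t,j+1)$ holds, constraint $(s,t,j)$ is strict.

\emph{Case 2: $\tau_j>c_j$ and $t<j$.} Now (\ref{eq:tau}) with $L=j-1$ gives $\tau_{j-1}<\tau_j$. By (\ref{eq:diff}), $F_{t,j-1,N}<F_{t,j,N}$, and strictness follows from constraint $(s,t,j-1)$.

\emph{Case 3: $\tau_j>c_j$ and $t=j$.} Here $t\ge1$, and again $\tau_{t-1}<\tau_t$. Constraint $(s,t,t)$ reads $\rho_{s,t}\le\tau_t$, so it suffices to prove $\rho_{s,t}\le\tau_{t-1}$. If $s+t>n$, the pair $(s,t-1)$ also has $N=n$, and constraint $(s,t-1,t-1)$ gives $\rho_{s,t}\le\rho_{s,t-1}\le\tau_{t-1}$. If $s+t\le n$, then $N=s+t$, and comparing coefficients shows that
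$$(s-1)\,G_{t-1,N}=s\,G_{t-1,N-1}+D_{t,N}.$$
Constraint $(s,t-1,t-1)$ gives $G_{t-1,N-1}\ge\binom s2\rho_{s,t-1}\ge\binom s2\rho_{s,t}$. Constraint $(s,t,N-2)$ gives $D_{t,N}\ge\binom s2\rho_{s,t}$. Hence
$$G_{t-1,N}\ge\frac{s+1}{s-1}\binom s2\rho_{s,t}=\binom{s+1}2\rho_{s,t},$$
which is the required inequality $\tau_{t-1}\ge\rho_{s,t}$.

\emph{The perturbation.} Obtain $c'$ from $c$ by adding $\varepsilon$, $-2\varepsilon$ and $\varepsilon$ to the coordinates $j$, $j+1$ and $j+2$. Omit the last change if $j+2=n$. Since $c_{j+1}>0$, for small $\varepsilon>0$ we have $c'\ge0$ and $\sum_kc'_k\le1$.

By (\ref{eq:forms}), the coefficient of $c_k$ in $F_{t,L,N}$ is
$$\beta(k)=\begin{cases}(k-t)^+,&k\le L,\\[1mm]\Big(\dfrac{2(N-t)}{N-L}-1\Big)(N-k)^+,&k>L,\end{cases}$$
where $x^+=\max(x,0)$. This formula gives $\beta(n)=0$. So whether or not $j+2=n$, the perturbation changes $F_{t,L,N}$ by
$$\varepsilon\big[\beta(j)-2\beta(j+1)+\beta(j+2)\big].$$
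Each of the two expressions for $\beta$ is convex in $k$. The change is therefore nonnegative if $L\ge j+2$ or $L\le j-1$. It is also nonnegative if $L=j+1$, because
$$\beta(L+1)=(L+1-t)+\frac{N-t}{N-L}(N-L-2)\ge L+1-t,$$
so that $\beta(L+1)$ is at least the value of the first expression at $L+1$. The remaining constraints have $L=j$. They are strict at $c$ and finite in number, so they hold at $c'$ when $\varepsilon$ is small enough.

Thus $c'\in\mathcal K$. It agrees with $c$ before coordinate $j$ and has $c'_j>c_j$, so $c$ is not the lexicographically largest element. \hfill$\blacksquare$

\end{document}
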